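# The Possible Convergence Curves of a Primal-Dual Interior-Point Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the feasible primal-dual interior-point method with a fixed centering parameter $\gamma<1$, started on the central path. Its step size, common to the primal and the dual, is a fixed fraction $\lambda$ of the largest feasible one. We ask which finite sequences of step sizes $\rho_k$, and hence of duality gaps, it can produce. For the affine-scaling method ($\gamma=0$) the answer is complete: either all steps equal $\lambda$, or they are arbitrary numbers in $(0,\lambda)$. For general $\gamma$, every finite sequence with $0<\rho_k\le1$ and $(1-\gamma)\rho_k<\lambda$ occurs.

We also determine how large the problem must be. For a fixed number of iterations, and a fixed margin in the last inequality, the least number of variables has exact order $\max_{j\le k}\rho_k^2/\rho_j^4$. If the steps are also bounded away from zero, a number of variables polynomial in the number of iterations suffices.

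**Key words:** Linear Programming, Primal-Dual Interior-Point Algorithms, Step Sizes, Inverse Problems.

**Running Header:** Convergence Curves of an Interior-Point Algorithm

## 1 Introduction

A primal-dual interior-point code computes a Newton direction and moves a fixed fraction of the distance to the boundary [7]. Users watch the resulting step sizes and duality gaps, and from the first few they judge how the rest of the run will go. It is natural to ask whether these numbers obey any laws. Can every sequence appear? If so, how many variables does a given sequence require?

Earlier work has concentrated on slow convergence. Mizuno, Todd and Ye [8] exhibited a single step of size $O(n^{-1/2})$ in a problem with $n$ variables. Todd [12] showed that bad directions can be continued consistently, so that the affine-scaling method needs $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Todd and Ye [13] extended this bound to methods with centering. For methods that stay near the central path, lower bounds were given by Sonnevend, Stoer and Zhao [11], Deza, Nematollahi and Terlaky [4], Mut and Terlaky [9], and Allamigeon et al. [1, 2]. All of these bound the progress on particular instances. They do not prescribe it.

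Our question is instead modelled on the theorem of Greenbaum, Pták and Strakoš [5] that GMRES can follow any nonincreasing residual curve. As far as we know, it has not been studied for interior-point methods.

We treat a central start, a fixed centering parameter $\gamma\in[0,1)$, and a common step size equal to a fraction $\lambda\in(0,1)$ of the largest feasible one. We show that every finite sequence with $0<\rho_k\le1$ and $(1-\gamma)\rho_k<\lambda$ occurs exactly. With $\lambda=.995$ and $\gamma=.1$, for example, this is every finite sequence in $(0,1]$. For $\gamma=0$ we obtain a necessary and sufficient condition.

In a given dimension, however, there is a law. Over a fixed number of iterations,
$$\rho_k=O\big(\sqrt n\,\rho_j^2\big)\qquad\text{for all } j\le k. \tag{1.1}$$
For $j=k$ this is the familiar bound $\rho_k=\Omega(n^{-1/2})$. For $j<k$ it says that a very short step limits the steps that follow. Our main result is that, up to constants, (1.1) is the *only* law. The constants depend on the number of iterations, on $\lambda$, and on the margins in $\gamma<1$ and $(1-\gamma)\rho_k<\lambda$. Thus steps above order $n^{-1/4}$ can be arranged at will, while shorter ones cannot. A long step followed by one of size $\rho$ requires order $\rho^{-2}$ variables, and the same two steps in the opposite order require order $\rho^{-4}$.

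We take two ideas from [12]: choosing the directions before the constraint matrix, and pairing the components so that the primal and dual ratio tests agree. We do not choose the directions one iteration at a time. Instead we select whole histories of single components, and use convexity to make the directions orthogonal. The resulting instances have real data and are not explicit.

Section 2 describes the algorithm and proves the necessary conditions. Section 3 reduces the construction of instances to an inequality for bilinear forms. Section 4 proves this inequality with the sharp dependence on the step sizes. Section 5 obtains a bound polynomial in the number of iterations when the steps are bounded away from zero, and discusses the limits of our results.

## 2 The Algorithm and Its Step Sizes

We consider the pair of problems
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},$$
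with $n$ variables. Fix $0<\lambda<1$ and $0\le\gamma<1$. Given a strictly feasible pair $(x,s)$, one iteration is as follows.

**Algorithm**

Set $\mu:=x^\top s/n$. Find the unique $\xi$ in the null space and $\sigma$ in the row space of $A$ with
$$s_i\xi_i+x_i\sigma_i=\gamma\mu-x_is_i,\qquad 1\le i\le n. \tag{2.1}$$
Set
$$\rho_P:=\lambda\min_{\xi_i<0}\frac{x_i}{-\xi_i},\qquad \rho_D:=\lambda\min_{\sigma_i<0}\frac{s_i}{-\sigma_i},\qquad \rho:=\min\{\rho_P,\rho_D\},$$
and move to $(x+\rho\xi,\ s+\rho\sigma)$.

Write $\rho_k$ and $\mu_k$ for the values at iteration $k$. Since $\xi^\top\sigma=0$,
$$\mu_{k+1}=\big(1-(1-\gamma)\rho_k\big)\mu_k \tag{2.2}$$
(see [12, Proposition 2.1]). Prescribing the gaps is therefore the same as prescribing the steps.

A diagonal scaling takes any point of the central path to $(e,e)$, where $e$ is the vector of ones, without changing the step sizes. We say that $\rho_0,\dots,\rho_{K-1}$ *occurs in dimension $n$* if these are the first $K$ step sizes from $(e,e)$ on some instance with $n$ variables for which $(e,e)$ is feasible. It occurs *symmetrically* if moreover $\rho_P=\rho_D$ in each of these iterations. In that case the method with separate primal and dual steps has the same iterates.

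For the rest of this section put $w_i:=x_is_i$, $p_i:=-\xi_i/x_i$ and $q_i:=-\sigma_i/s_i$. We omit the index $i$, and primes refer to the next iteration. Thus
$$p+q=m:=1-\gamma\mu/w,\qquad \sum wpq=0,\qquad \max_i\max\{p,q\}=\lambda/\rho. \tag{2.3}$$

**Proposition 2.1** *If $\gamma=0$, then either all step sizes equal $\lambda$ or all are less than $\lambda$.*

**Proof.** Here $p+q=1$. By (2.3), $\rho\le\lambda$, with equality exactly when all the products $pq$ vanish. The relation $\xi'^\top\sigma+\xi^\top\sigma'=0$ reads
$$\sum w\big[(1-\rho p)p'q+(1-\rho q)q'p\big]=0.$$
The bracket equals $(1-\rho)pq+p'q'+(p-p')^2$. Also $\sum w'p'q'=0$, where $w'=w(1-\rho+\rho^2pq)$. Hence
$$\sum w(p-p')^2=\frac{\rho^2}{1-\rho}\sum w\,pq\,p'q'.$$
If either $\rho$ or $\rho'$ equals $\lambda$, the right side vanishes, so $p=p'$ and $\rho=\rho'$. □

The next result gives (1.1). It does not require a central start.

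**Theorem 2.1** *Suppose that in iterations $j,\dots,k$ the step sizes are at most $1$ and $\beta\le x_is_i/\mu\le1/\beta$ for all $i$, where $\beta>0$. Then*
$$\rho_k\le C^{\,k-j+1}\sqrt n\,\rho_j^2,$$
*where $C$ depends only on $\lambda$ and $\beta$.*

**Proof.** Let $u:=1+|p|+|q|$. The numbers $m$ are bounded, and $\sum w(p^2+q^2)=\sum wm^2$. So (2.3) gives
$$\sum u^2\le Cn,\qquad \lambda/\rho\le\max u\le C/\rho. \tag{2.4}$$

For two consecutive iterations in the given range, put $P:=p-(1-\rho p)p'$ and $Q:=q-(1-\rho q)q'$. From $(\xi-\xi')^\top(\sigma-\sigma')=0$ we get $\sum wPQ=0$. Further,
$$P+Q=m-m'+\rho(pp'+qq').$$
Since $w'/w=1+O(\rho u)$ and $\mu'/\mu=1+O(\rho)$, we have $|m-m'|\le C\rho u$. Therefore
$$\sum(P^2+Q^2)\le C\sum(P+Q)^2\le C\rho^2\sum u^2u'^2.$$
By (2.4), $u\le|P|+|Q|+Cu'$ and $\rho u\le C$. It follows that
$$\sum u^4\le C\sum u^2(P^2+Q^2+u'^2)\le C\sum u^2u'^2.$$
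The Cauchy–Schwarz inequality now gives $\sum u^4\le C\sum u'^4$. By (2.4), this sum is at least $(\lambda/\rho_j)^4$ at iteration $j$ and at most $Cn/\rho_k^2$ at iteration $k$. The result follows. □

## 3 The Construction

We now fix $\delta>0$ and numbers $\gamma,\rho_0,\dots,\rho_{K-1}$ with
$$0\le\gamma\le1-\delta,\qquad 0<\rho_k\le1,\qquad (1-\gamma)\rho_k\le\lambda-\delta. \tag{3.1}$$
Define $\mu_k$ by (2.2) with $\mu_0=1$, and let $\tau_k:=\mu_k-\mu_{k+1}=(1-\gamma)\rho_k\mu_k$.

From now on subscripts are iteration numbers, and $\Delta x_k:=x_{k+1}-x_k$. Vectors in $\mathbb R^K$ are indexed by $0,\dots,K-1$, the unit vectors are $e_k$, and $|\cdot|$ is the $\ell_1$ norm. Capital letters denote partial sums, as in $G_k:=\sum_{j<k}g_j$. In this section constants depend only on $\lambda$ and $\delta$.

A *track* is a possible history of one component: a pair of scalar sequences with $x_0=s_0=1$ and
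$$s_k\Delta x_k+x_k\Delta s_k=\rho_k(\gamma\mu_k-x_ks_k),\qquad 0\le k<K. \tag{3.2}$$
It is *admissible* if $x_{k+1}\ge(1-\lambda)x_k$ and $s_{k+1}\ge(1-\lambda)s_k$ for all $k$. Interchanging $x$ and $s$ gives its *mirror*. With $w_k:=x_ks_k$, equation (3.2) implies
$$w_{k+1}-\mu_{k+1}=(1-\rho_k)(w_k-\mu_k)+\Delta x_k\Delta s_k. \tag{3.3}$$

The increments $g=\Delta s$ determine the track as long as no $s_k$ vanishes, and we write $\Delta x=\psi(g)$. We use three kinds of admissible track.

First, $g=0$ gives the *trivial* track $x_k=\mu_k$, $s_k=1$. Thus $\psi(0)=-\tau$.

Second, let $|g|\le r$, where $r>0$ is a small constant. As long as $|w_k/\mu_k-1|\le1/2$, (3.2) gives $|\Delta x_k|\le C\mu_k$. Since $1-\rho_k\le\mu_{k+1}/\mu_k$, induction in (3.3) yields
$$|w_k/\mu_k-1|\le C|g|,\qquad |\psi(g)_k|\le C\mu_k, \tag{3.4}$$
even for complex $g$. Because $\mu_{k+1}/\mu_k\ge1-\lambda+\delta$, the real tracks with $|g|\le r$ are admissible if $r$ is small enough.

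Third, $g=(\lambda-(1-\gamma)\rho_k)e_k$ gives the $k$th *blocker*, for which $x_{k+1}=(1-\lambda)x_k$. By (3.3) it has $w_l\le\mu_l$ for all $l$. Hence $x_{l+1}/x_l\ge\mu_{l+1}/\mu_l$ for $l\ne k$, and it is admissible.

Call a symmetric bilinear form $B$ on $\mathbb R^K$ *normalised* if $\max_{j\le k}\mu_j|B(e_j,e_k)|=1$, and define
$$\epsilon:=\min_{B\text{ normalised}}\ \max_{|g|\le r}B(\psi(g),g).$$
The following result converts a lower bound on $\epsilon$ into an instance. The passage from weighted to unweighted sums in its proof is in the spirit of Seymour and Zaslavsky [10] and Kane [6].

**Theorem 3.1** *If $\epsilon>0$, the sequence occurs symmetrically in every dimension $n\ge CK^3(1+1/\epsilon)$, on an instance with at most $K$ equality constraints.*

**Proof.** Associate with each track the vector $\Phi\in\mathbb R^d$, $d=K(K+1)/2$, given by
$$\Phi_{jk}:=(\Delta x_j\Delta s_k+\Delta x_k\Delta s_j)/\mu_j,\qquad j\le k.$$
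All three kinds of track have $|\Phi|\le CK$, and $\Phi(0)=0$. Let $z$ be minus the sum of the vectors of the $K$ blockers.

A linear functional of $\Phi$ whose largest coefficient has modulus one is a normalised form in $(\Delta x,\Delta s)$ times a factor in $[1,2]$. By separation, the convex hull of $\{\Phi(g):|g|\le r\}$ contains the ball $|y|\le\epsilon$. So some polytope with vertices $\Phi(g^1),\Phi(g^2),\dots$ contains the ball $|y|\le\epsilon/2$. Triangulating it without new vertices, we can write $y=\sum_i\theta_i(y)\Phi(g^i)$ with continuous convex weights, at most $d+1$ of them nonzero.

For a positive integer $N$ set
$$\Gamma(y):=\sum_i\Big(\lfloor N\theta_i(y)\rfloor\,\Phi(g^i)+\Phi\big(\{N\theta_i(y)\}\,g^i\big)\Big),$$
where braces denote fractional parts. Since $\Phi(0)=0$, this map is continuous. Its value is a sum of the vectors of at most $N+d+1$ admissible tracks, and $|\Gamma(y)-Ny|\le CK^3$. For $N=\lceil C'K^3/\epsilon\rceil$ with $C'$ large, the map $y\mapsto(z+Ny-\Gamma(y))/N$ sends the ball $|y|\le\epsilon/2$ into itself. At a Brouwer fixed point, $\Gamma(y)=z$.

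Take as components these tracks, the blockers, and all their mirrors, and add trivial tracks to reach dimension $n$. Let $\rho_k\xi^k$ and $\rho_k\sigma^k$ be the vectors of their $k$th increments. The vectors $\Phi$ sum to zero, so $(\xi^j)^\top\sigma^k=0$ for all $j$ and $k$. As in [12, Theorem 2.1], let the rows of $A$ be a basis for the span of the $\sigma^k$, and put $b=Ae$, $c=e$.

By induction, using (2.2) and (3.2), $(\xi^k,\sigma^k)$ is the direction computed at iteration $k$. Admissibility gives $\rho_P,\rho_D\ge\rho_k$. The $k$th blocker and its mirror give equality. □

We shall need the expansion $\psi(g)=-\tau+Lg+\psi_2(g)+\cdots$, where $\psi_2$ is the quadratic term. Let $X$ and $Y$ be the partial sums of $Lg$ and $\psi_2(g)$. From (3.2),
$$(Lg)_k=-\mu_kg_k-\rho_k(X_k+\gamma\mu_kG_k), \tag{3.5}$$
$$\psi_2(g)_k=-G_k(Lg)_k-X_kg_k-\rho_k(Y_k+X_kG_k). \tag{3.6}$$
By (3.3), $W_k:=X_k+\mu_kG_k$ satisfies $W_{k+1}=(1-\rho_k)W_k-\tau_kg_k$. Substitution in (3.5) shows that $L$ is lower triangular, with
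$$L_{kk}=-\mu_k,\qquad L_{kj}=\tau_k+\rho_k\tau_j\prod_{j<l<k}(1-\rho_l)\quad(j<k). \tag{3.7}$$

## 4 The Main Result

In this section constants may depend on $K$, $\lambda$ and $\delta$, but not on $\gamma$ or the step sizes. Let
$$R_k:=\max_{l\ge k}\rho_l,\qquad \Lambda:=\max_{j\le k}\rho_k/\rho_j^2.$$
We shall prove that $\epsilon\ge c/\Lambda^2$. A form that is bounded above on tracks defines a norm that behaves well under products. We then build the unit vectors from $\tau$ by such products.

We often use one consequence of the Cayley–Hamilton theorem. If a matrix of order at most $K$ has bounded entries and determinant bounded away from zero, its inverse is a polynomial in it with bounded degree and coefficients.

**Lemma 4.1** *Let $B$ be symmetric, with $B(\psi(g),g)\le1$ for $|g|\le r$. Then there is a norm on $\mathbb R^K$ such that $|B(f,g)|\le C\|f\|\|g\|$ and*
$$\|\tau\|\le C,\qquad \|Lg\|\le C\|g\|,\qquad \|\psi_2(g)\|\le C\|g\|\,|g|. \tag{4.1}$$

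**Proof.** Write $B(f)$ for $B(f,f)$. Near the trivial track, $f=\Delta x-\Delta s$ also determines the track, by successive divisions by $x_k+s_k$. Thus $\Psi(f):=\Delta x+\Delta s$ is a rational map of bounded degree, with $\Psi(-\tau)=-\tau$. On a neighbourhood of $-\tau$ of constant radius,
$$B(\Psi(f))\le B(f)+4. \tag{4.2}$$
Let $J$ and $\Psi_2$ be the linear and quadratic terms of $\Psi$ at $-\tau$. Expanding $\Psi(\psi(g)-g)=\psi(g)+g$ gives
$$J(L-I)=L+I,\qquad (I-J)\psi_2(g)=\Psi_2((L-I)g). \tag{4.3}$$
So $J$ has bounded entries and eigenvalues $-(1-\mu_k)/(1+\mu_k)\in[-1+c,0]$.

Let $\beta\ge0$ be least such that $B(u)\ge-\beta\,u^\top u$ for all $u$. Define
$$\eta:=\max\{1,\beta,B(\tau)\},\qquad \|u\|^2:=B(u)+2\eta\,u^\top u.$$
Then $|B(f,g)|\le C\|f\|\|g\|$, $\|u\|\ge c\sqrt\eta\,|u|$ and $\|\tau\|\le C\sqrt\eta$.

Fix $u$ with $|u|=1$. By (4.2), $\|\Psi(-\tau+tu)\|\le C\|u\|$ for $|t|\le c$. This function of $t$ is a vector polynomial divided by a scalar polynomial, both of bounded degree. The denominator has bounded coefficients and is bounded away from zero on the interval. By interpolation, the coefficients of the numerator have norm at most $C\|u\|$, and hence so do the first four derivatives of the quotient. In particular,
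$$\|Ju\|\le C\|u\|,\qquad \|\Psi_2(u)\|\le C\|u\|\,|u|.$$
With (4.3) and Cayley–Hamilton for $I-J$, this proves the last two bounds in (4.1).

It remains to show that $\eta\le C$. The function
$$\phi(t):=B(-\tau+tu)-B(\Psi(-\tau+tu))$$
vanishes at $0$, is at least $-4$, and has its first four derivatives bounded by $C\|u\|^2$. Taking $t=\pm c/\|u\|$ gives $|\phi'(0)|\le C\|u\|$. Considering $\phi(t)+\phi(-t)$ with $t^2=c/\|u\|$ gives $\phi''(0)\ge-C\|u\|$. Now
$$\phi'(0)=-2B(\tau,(I-J)u),\qquad \tfrac12\phi''(0)=B(u)-B(Ju)+2B(\tau,\Psi_2(u)).$$
We deduce in turn that, for all $u$,
$$|B(\tau,u)|\le C\|u\|,\qquad B(Ju)\le B(u)+C\|u\|\,|u|.$$

The first inequality gives $B(\tau)\le C\sqrt\eta$. Choose a constant $m$ such that $J^m$ has spectral norm at most $1/2$. If $\beta>0$, apply the second inequality $m$ times, starting from $u$ with $u^\top u=1$ and $B(u)=-\beta$. We get
$$-\beta/4\le B(J^mu)\le-\beta+C\sqrt\eta.$$
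Thus $\eta\le C\sqrt\eta$, as required. □

Equation (3.6) suggests the product
$$(f\star g)_k:=F_kg_k+G_kf_k.$$
We write $h_{\le k}$, $h_{>k}$ and so on for $h$ with its other components set to zero.

**Lemma 4.2** *Suppose a norm satisfies*
$$\|f\star g\|\le C\big(\|f\|\,|g|+|f|\,\|g\|\big). \tag{4.4}$$
*Let $h$ be positive on an interval $[a,b]$ of indices and zero elsewhere. Put $D_j:=\sum_{l\ge j}h_l$ and $\hat h_j:=h_jD_j$. Then, for $a\le k\le b$,*

*(i) $\|h_{\le k}\|\le C\|h\|\max_{l\ge k}h_l/h_k$;*

*(ii) $\|h_{\le k}\|\le C\|\hat h\|/h_k$.*

**Proof.** We use induction on the length of the interval. First, (i) implies (ii) for the same length. Indeed $\hat h_l\le D_j^2$ for $l\ge j$, so (i) applied to $\hat h$ gives $\|\hat h_{\le j}\|\le C\|\hat h\|D_j/h_j$. In the identity
$$h_{\le k}=\frac{\hat h_{\le k}}{D_k}-\sum_{a\le j<k}\frac{h_j}{D_jD_{j+1}}\,\hat h_{\le j}$$
we have $D_{j+1}\ge h_k$, and (ii) follows.

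For (i), scale so that $|h|=1$, and let $h_m\ge1/K$ be a largest component. The operator $\mathcal Af:=h\star f$ is lower triangular with diagonal entries $H_k$. By (4.4), any polynomial in $\mathcal A$ with bounded degree and coefficients maps $h$ to a vector of norm at most $C\|h\|$. For each $k$,
$$(\mathcal A-H_k)h_{\ge k}=(\mathcal A-H_k+h_k)h_{>k},$$
since both sides have components $2(H_l-H_k)h_l$ for $l>k$ and vanish elsewhere. Therefore
$$\prod_{k=a}^m(\mathcal A-H_k)\,h=\prod_{k=a}^m(\mathcal A-H_k+h_k)\,h_{>m}.$$
The vectors supported on $(m,b]$ form an invariant subspace, on which each factor on the right has eigenvalues at least $h_m$. Inverting these factors by Cayley–Hamilton gives $\|h_{>m}\|\le C\|h\|$.

This proves (i) for $k=m$. The inductive hypothesis applied to $h_{>m}$ proves it for $k>m$. For $k<m$, apply (ii) to $g:=h_{<m}$. Here
$$\hat g=H_mh_{\le m}-\tfrac12\,h_{\le m}\star h_{\le m}$$
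has norm at most $C\|h\|$. So $\|h_{\le k}\|\le C\|h\|/h_k\le CK\|h\|h_m/h_k$. □

**Lemma 4.3** *Any norm satisfying (4.1) has $\|e_k\|\le C\Lambda$ for all $k$.*

**Proof.** Let $T^k:=\sum_{l\ge k}\rho_le_l$, with $T^K=0$, and let $\Theta$ be the largest of $\|T^0\|$ and the numbers $\rho_k\|T^{k+1}\|/R_k$. We have $e_k=(T^k-T^{k+1})/\rho_k$. Also $1/\rho_k$, $R_k/\rho_k^2$ and $R_{k-1}/(\rho_{k-1}\rho_k)$ are all at most $\Lambda$. So it suffices to prove that $\Theta\le C$.

If $f_k=\rho_kp_k$, summation by parts gives
$$\|f\|\le\Theta\Big(|p_0|+\sum_{k\le K-2}R_k|\Delta p_k|/\rho_k\Big). \tag{4.5}$$

*Step 1: a norm satisfying (4.4).* Define
$$M(g):=\sum_kR_k|g_k|/\rho_k\ge|g|,\qquad \|g\|_*:=\|g\|+\Theta M(g).$$
The norm $M$ satisfies (4.4), and $M(Lg)\le CM(g)$ by (3.5). By (3.5) and (3.6), the sequence $p_k=Y_k+X_kG_k$ has $p_0=0$ and $|\Delta p_k|\le C|g|(|g_k|+\rho_k|g|)$. By (4.5), the last term of (3.6) therefore has norm at most $C\Theta M(g)|g|$. Hence
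$$\|Lg\|_*\le C\|g\|_*,\qquad \|g\star Lg\|_*\le C\|g\|_*|g|.$$
The eigenvalues of $L$ lie in $[-1,-c]$. By Newton interpolation, $\exp(tL)$ is a polynomial in $L$ of degree less than $K$ with coefficients bounded by $C\exp(-ct)$. The identity
$$g\star g=-2\int_0^\infty \big(\exp(tL)g\big)\star\big(L\exp(tL)g\big)\,dt$$
thus gives $\|g\star g\|_*\le C\|g\|_*|g|$. Polarising with $|f|=|g|=1$ shows that $\|\cdot\|_*$ satisfies (4.4), with a constant independent of $\Theta$.

*Step 2: separating the long steps.* Suppose that $\Theta\to\infty$ along a sequence of parameters and norms. We may assume that $\gamma$ and all the $\rho_k$ converge. Call $k$ *short* if $\rho_k\to0$ and *long* otherwise. Divide the indices into blocks by cutting after each long index. On a block $I$ the $\mu_k$ have a common limit $\mu_I$, and these limits strictly decrease from block to block.

Call a sequence of vectors $f$ *cheap* if $\|f\|=o(\Theta)$. Call it *smooth* if, writing $f_k=\rho_kp_k$, there are for each block a *value* $a_I$ and a *slope* $b_I$ with
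$$p_k\to a_I\quad(k\in I),\qquad \Delta p_k/\rho_k\to b_I\quad(k,k+1\in I).$$
A block with one element has no slope. We claim that every smooth sequence is cheap.

By (4.1), $\tau$ is cheap and $L$ preserves cheapness. Also $\tau$ is smooth, with positive values. For $f$ smooth, let $X$ be the partial sums of $Lf$. Then (3.5) gives $p'_k:=(Lf)_k/\rho_k=-\mu_kp_k-X_k-\gamma\mu_kF_k$, and
$$\frac{\Delta p'_k}{\rho_k}=-\mu_{k+1}\frac{\Delta p_k}{\rho_k}+(1-\gamma)\mu_kp_k-p'_k-\gamma\mu_{k+1}p_k+\gamma(1-\gamma)\mu_kF_k.$$
So $Lf$ is smooth. By (3.7), its value on $I$ is $-\mu_Ia_I$ plus a combination of the earlier values of $f$ with positive coefficients. If those earlier values vanish, its slope on $I$ is $-\mu_Ib_I+2(1-\gamma)\mu_Ia_I$.

Suppose now that $f$ is cheap and smooth, with zero values and slopes before $I$ and positive values from $I$ on. Then $(L+\mu_I)f$ has zero values and slopes before $I$, value zero and positive slope on $I$, and positive values afterwards. Moreover $(L+\mu_I)^2f$ has the properties of $f$ for the next block. Starting with $\tau$, we obtain a triangular system of cheap smooth sequences, whose linear combinations have arbitrary values and slopes. A smooth sequence whose values and slopes all vanish is cheap by (4.5). This proves the claim.

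*Step 3: the short steps.* Let $[a,b]$ be a block. The vectors $T^a$ and $T^{b+1}$ are smooth, and so cheap.

Suppose that $b$ is long and $a<b$, and apply Lemma 4.2(ii) with $\|\cdot\|_*$ to $h=T^a-T^b$. Here $\hat h$ is smooth and $M(\hat h)\to0$, so $\|\hat h\|_*=o(\Theta)$. Hence $\rho_k\|T^a-T^{k+1}\|=o(\Theta)$ for $a\le k<b$, while $R_k\ge\rho_b$ stays away from zero.

If $b$ is short, the block is the last one and $M(T^a)\to0$. Lemma 4.2(i), applied to $T^a$, gives $\rho_k\|T^a-T^{k+1}\|/R_k=o(\Theta)$ throughout the block.

Every quantity in the definition of $\Theta$ is therefore $o(\Theta)$, a contradiction. □

**Theorem 4.1** *Fix $K$, $\lambda\in(0,1)$ and $\delta>0$. There are constants $c,C>0$ with the following property. Let $\gamma,\rho_0,\dots,\rho_{K-1}$ satisfy (3.1), and put*
$$n^*:=\max_{0\le j\le k<K}\ \rho_k^2/\rho_j^4.$$
*Then the sequence does not occur in any dimension $n<c\,n^*$. It occurs symmetrically, with at most $K$ equality constraints, in every dimension $n\ge C\,n^*$.*

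**Proof.** In one iteration, $x_i$ and $s_i$ are multiplied by factors that are at least $1-\lambda$ and whose sum is at most $2+\mu/(x_is_i)$. From a central start, the hypothesis of Theorem 2.1 therefore holds for $K$ iterations with a constant $\beta$. This gives the first assertion.

For the second, let $B$ be normalised and let $t>\max_{|g|\le r}B(\psi(g),g)$. Lemmas 4.1 and 4.3, applied to $B/t$, give $|B(e_j,e_k)|\le Ct\Lambda^2$. Hence $\epsilon\ge c/\Lambda^2$. Since $\Lambda^2=n^*\ge1$, Theorem 3.1 completes the proof. □

In particular, within (3.1) and for fixed $K$, all sequences with $\rho_k\ge Cn^{-1/4}$ occur in dimension $n$. So do all nonincreasing sequences with $\rho_k\ge Cn^{-1/2}$. For $K\ge2$ neither exponent can be improved. Combining the theorem with Proposition 2.1 settles the affine-scaling case.

**Corollary 4.1** *Let $\gamma=0$. A finite sequence of step sizes occurs in some dimension if and only if all its terms lie in $(0,\lambda)$ or all equal $\lambda$.*

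**Proof.** A finite sequence in $(0,\lambda)$ satisfies (3.1) for some $\delta$. The constant sequence $\lambda$ occurs for $A=(0\ \ 1)$. Necessity is Proposition 2.1. □

## 5 Extensions and Discussion

The proof of Theorem 4.1 gives no useful dependence on $K$. Some dependence is unavoidable. The run from $(e,e)$ is determined by the null space of $A$, so the sequences occurring in dimension $n$ form a semialgebraic set of dimension at most $n^2/4$. Almost every sequence thus needs $n\ge2\sqrt K$. When the steps are bounded away from zero, a polynomial number of variables is enough.

**Theorem 5.1** *Suppose that (3.1) holds and $\rho_k\ge\delta$ for all $k$. Then the sequence occurs symmetrically in every dimension $n\ge CK^{16}$, where $C$ depends only on $\lambda$ and $\delta$.*

**Proof.** Constants are again independent of $K$. By Theorem 3.1 it suffices to show that $\epsilon\ge cK^{-13}$. Note that $\mu_{k+1}\le(1-\delta^2)\mu_k$.

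We first bound the eigenvectors of $L$. By (3.7), $\delta^2\mu_k\le L_{kj}\le C\mu_k$ for $j<k$. Taking $g=e_j$ in $X_k=W_k-\mu_kG_k$ gives
$$0\le\mu_j-\sum_{j<l<k}L_{lj}\le C\mu_k\qquad(j<k\le K). \tag{5.1}$$
Let $v^k$ and $\ell^k$ be the right and left eigenvectors for $-\mu_k$, each with $k$th component one. They form dual bases. For $l>k$ we have $|v^k_l|\le C(\mu_l/\mu_k)\sum_{j<l}|v^k_j|$, so $|v^k|\le C$. For $j<k$,
$$(\mu_j-\mu_k)\ell^k_j=\sum_{j<l\le k}\ell^k_lL_{lj}.$$
With (5.1), this gives $0\le\ell_j^k\le\prod_{l<k}\mu_l/(\mu_l-\mu_k)\le C$. If $\ell^k_l\ge c$ for $j<l\le k$, it also gives $\mu_j\ell^k_j\ge\delta^2\mu_k+c(\mu_j-C\mu_k)\ge c\mu_j$ for small $c$. So $\ell^k_j\ge c$ for all $j\le k$. It follows that $\tau=\sum_k\alpha_kv^k$ with $c\le\alpha_k\le C$.

Let $B$ attain the minimum defining $\epsilon$, and let $|g|=1$. By (3.4), $|B(\psi(tg),g)|\le CK$ for complex $|t|\le r$. Cauchy's estimates, together with $B(\psi(\pm tg),\pm tg)\le\epsilon$, give
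$$|B(\tau,g)|\le\epsilon/t+CKt,\qquad B(Lg,g)\le\epsilon/t^2+CKt^2\qquad(0<t\le r/2).$$
We may assume that $\epsilon$ is small. Then both quantities are at most $\eta:=C\sqrt{K\epsilon}$, and
$$\|u\|^2:=K\eta\,\bar u^\top u-\operatorname{Re}B(Lu,\bar u)$$
defines a Hermitian seminorm on $\mathbb C^K$.

Consider
$$u(z):=z(zI+L)^{-1}\tau=\sum_k\alpha_kv^k\frac{z}{z-\mu_k}.$$
For imaginary $z$ we have $|u|\le CK$ and $|\operatorname{Re}(z\bar u)|\le C\sum_k\mu_k\le C$. Since $Lu=z\tau-zu$ and $B(u,\bar u)$ is real, $\operatorname{Re}B(Lu,\bar u)=B(\tau,\operatorname{Re}(z\bar u))$. Hence $\|u(z)\|^2\le CK^3\eta$ on the imaginary axis.

We now use a standard device from interpolation theory [3]. The product $u(z)\prod_j(z-\mu_j)/(z+\mu_j)$ has no poles in the closed right half-plane or at infinity, so the same bound holds for it there. Evaluate it at $z=\mu_k$. The numbers $\prod_{j\ne k}|\mu_k-\mu_j|/(\mu_k+\mu_j)$ are bounded below, because the $\mu_j$ decrease geometrically. Thus $\|v^k\|^2\le CK^3\eta$. The Cauchy–Schwarz inequality gives $(\mu_j+\mu_k)|B(v^j,v^k)|\le CK^3\eta$, and expanding in eigenvectors yields
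$$|B(Lf,g)|\le CK^5\eta\,|f|\,|g|. \tag{5.2}$$

Finally, for $1\le l\le K$ let $d^l:=\mu_l(e_{l-1}-e_l)$, with $e_K:=0$, and put $g=L^{-1}d^l$. By (3.5), $g$ vanishes before index $l-1$, is bounded at $l-1$ and $l$, and satisfies $G_{k+1}=(1-\gamma\rho_k)G_k$ afterwards. So $|g|\le C$. Also
$$\mu_ke_k=\mu_k\Big(\tau+\sum_{l=1}^Kd^l\Big)-\sum_{l=1}^k\frac{\mu_k}{\mu_l}\,d^l.$$
By (5.2) and the bound on $B(\tau,\cdot)$, we get $\mu_k|B(e_k,e_j)|\le CK^6\eta$ for all $j$ and $k$. As $B$ is normalised, $1\le CK^{13/2}\sqrt\epsilon$. □

We have not tried to reduce the exponent 16. Nor have we proved a bound polynomial in $K$ and $1/\min_k\rho_k$ jointly, and this seems the main question left open. Our results therefore complement the iteration lower bounds of [12, 13] and do not imply them.

The constructions apply to several practical variants. Their steps are at most one and satisfy $\rho_P=\rho_D$, so neither capping the steps at one nor allowing separate steps changes the runs. The constants are uniform in $\gamma$ subject to (3.1), so $\gamma$ may be $1/n$ or $1/\sqrt n$, as in [7].

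The necessary conditions are more special. The proof of Theorem 2.1 uses both a common step size and an unchanged centering parameter. Whether separate steps, or an adaptive choice of $\gamma$, allow faster recovery from a short step is not settled here.
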